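\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathcal P}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\title{How many survive majority voting:\\ five regimes in a stochastic environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the ViSE (Voting in Stochastic Environment) model, majority decisions on
random proposals can lower every voter's expected capital. We determine where
this leads when voting continues indefinitely and ruined agents leave.
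A society starts with $N$ individualists of equal capital and uses majority
rule with a fair coin at ties. Gains are independent and identically
distributed, take both signs, and have a finite third moment and no atom at
zero. For every such distribution, the number of agents who are never ruined
has one of five orders: $N$, $N^{2/3}$, $N^{1/2}$, $\ln N$, or $1$. Two
parameters of the distribution decide which. We obtain the leading constant
for the orders $N$, $N^{2/3}$, and $\ln N$, and the largest possible number of
survivors in the bounded case. Symmetric zero-mean gains give $N^{2/3}$, with a
constant specified by a universal nonlinear diffusion equation. For these
gains, no procedure that treats acceptance and rejection antisymmetrically
saves more agents in order of magnitude, even if it sees all gains and
capitals. For location families with a regular density and equal mean and
median, we also find the limit in the transition window, where the mean is of
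order $N^{-1/3}$. Finally, the mirror symmetry of expected gains does not
extend to survival: two opposite zero-mean environments give equal expected
gains at every society size, yet one can leave a positive fraction of the
agents and the other only logarithmically many.
\end{abstract}

\noindent\textbf{Keywords:} ViSE model, Majority voting, Pit of losses, Ruin,
Stochastic environment, Hydrodynamic limit

\smallskip
\noindent\textbf{JEL Classification:} D71; D72; D81\qquad
\textbf{MSC Classification:} 91B12; 91B70; 60K35; 60G50

\section{Introduction}

A proposal can cost its opponents more than it brings to the majority that
adopts it \citep{Tullock59}. In the ViSE (Voting in Stochastic Environment)
model, where proposals are random, this can happen on average. The effect is
called the \emph{pit of losses} \citep{CheMal18}. \citet{CheAf24} prove that,
with Gaussian gains, every fixed quota below unanimity has such a pit. They
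also show that the performance of majority in unfavorable environments
(``hell'') mirrors its performance in favorable ones (``heaven'').

These results concern one round. The pit is troubling because of what it
suggests about many rounds: a society may vote itself into ruin. Ruin,
however, changes the electorate. Each remaining voter is decisive more often
and is therefore better protected. We ask at what size this protection stops
the decline, and answer the question for a general class of gain
distributions.

\subsection{The ViSE model with ruin}\label{ss:model}

A society starts with $N$ agents, each holding capital $c>0$. In every round,
the environment proposes a gain to each current member. The gains are
independent, across agents and rounds, and have the distribution of a
\emph{gain generator} $X$. Throughout the paper,
\begin{equation}\label{e:standing}
\E|X|^3<\infty,\qquad \Pr(X=0)=0,\qquad 0<p:=\Pr(X>0)<1 .
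\end{equation}
The sign of $\mu=\E X$ makes the environment \emph{favorable},
\emph{neutral}, or \emph{unfavorable}.

Except in Section~\ref{s:other}, all agents are \emph{individualists}: they
support exactly the proposals that increase their own capital. Decisions are
made by \emph{symmetrized majority}. With $n$ members and $K$ supporters, the
proposal is accepted with probability
\[
V(K)=\tfrac12\bigl[1+\sgn(K-n/2)\bigr].
\]
Accepted gains are added to the capitals. An agent whose capital becomes
nonpositive is \emph{ruined} and leaves permanently. A version of the model
with ruin goes back to \citet{Borzenko06}.

Rejections change nothing, so we count only accepted proposals and call them
\emph{steps}. Let $n_j$ be the size of the society after $j$ steps. An accepted
proposal benefits at least half of the members, so $n_{j+1}\ge n_j/2$, and the
society never disappears. Our object is the number of \emph{survivors}
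\[
S_N=\lim_{j\to\infty}n_j\ge1 .
\]
The capital $c$ is fixed as $N\to\infty$. The horizon is infinite. This matters
when $p<\frac12$, since a large society then waits exponentially many rounds
for a step.

\subsection{From the pit of losses to survival}\label{ss:pit}

In a society of size $n$, let $e_n$ be an agent's one-round \emph{expected
capital gain} (ECG) and let $P_n$ be the probability of acceptance. The pit of
losses is the case $e_n<0$. The mean gain per step is the \emph{drift}
$d_n=e_n/P_n$. Put $\mu^+=\E(X\mid X>0)$ and $\mu^-=\E(X\mid X<0)$. By
Lemma~\ref{l:accepted} below, $d_n$ converges to
\begin{equation}\label{e:delta}
\delta=\begin{cases}\mu,& p\ge\frac12,\\[2pt]
\frac12(\mu^++\mu^-),& p\le\frac12 .\end{cases}
\end{equation}
Informally, a large society accepts almost everything if $p>\frac12$, and
accepts only by narrow margins if $p<\frac12$.

A random walk with a small positive drift $d$ avoids ruin with probability of
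order $d$. This suggests that, for $\delta\ge0$, the final size solves the
balance relation
\begin{equation}\label{e:balance}
n\asymp N d_n .
\end{equation}
The relation predicts the correct orders, but it is only a heuristic. The
capitals are dependent, the drift changes as agents leave, and for $\delta=0$
almost everyone is ruined before the drift has any effect.

\subsection{Contributions}

Under assumption \eqref{e:standing}, we answer three questions.

\begin{enumerate}
\item \emph{How many agents survive majority voting?}
Theorem~\ref{t:five} gives the following classification.
\begin{center}
\begin{tabular}{@{}lccccc@{}}
\toprule
Case & $\delta>0$ & $\delta=0,\ p=\frac12$ & $\delta=0,\ p<\frac12$
& $\delta=0,\ p>\frac12$ & $\delta<0$\\
\midrule
Order of $S_N$ & $N$ & $N^{2/3}$ & $N^{1/2}$ & $\ln N$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
In the first, second, and fourth cases, the normalized number of survivors
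converges in probability to a constant that we identify. In the third, we
determine the order only. In the fifth, the society shrinks at least until its
ECG is positive. Opposite neutral environments can belong to the first and
fourth cases, although their ECGs coincide (Corollary~\ref{c:mirror}).

\item \emph{What happens between heaven and hell?}
Shift a distribution that has mean and median zero and a density that is
continuous and positive at zero. The transition takes place for $\mu$ of order
$N^{-1/3}$, and Theorem~\ref{t:window} gives the limit throughout this window.
For Gaussian gains with variance $\sigma^2$ and small $\mu<0$, at most about
$1.39\,\sigma^2/\mu^2$ agents survive, however large $N$ is. For some other
families, a slightly unfavorable environment leaves far more survivors than
the neutral one (Corollary~\ref{c:hell}).

\item \emph{Can another procedure save more agents?}
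If $\mu\le0$, any procedure that accepts with conditional probability at least
$a\in(0,\frac12]$ in every round leaves $O\bigl(N^{2/3}\ln^{1/3}(1/a)\bigr)$
survivors on average (Theorem~\ref{t:other}). In a symmetric neutral
environment, majority voting by individualists is therefore optimal, up to a
constant factor, among all antisymmetric voting bodies.
\end{enumerate}

\subsection{Relation to voting models and particle systems}

\paragraph{Expected gains and ruin in the ViSE model}
The analytical results of \citet{CheMal18}, \citet{Malyshev21}, and
\citet{CheAf24} concern one-round expectations. So do those of
\citet{CheIv26}, whose two-thirds power law counts the thresholds at which a
group has an advantage and is a different result from ours. The survival rate
is one of the two criteria used by \citet{CheTs18} to compare voting
strategies, mainly by simulation over finite horizons. We know of no earlier
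asymptotic result for the number of survivors in this model.

\paragraph{Absorbed particles with a shared drift}
The closest mathematical work concerns the ``Up the River'' problem of
\citet{Aldous02}: a unit drift is divided among $N$ independent Brownian
particles that start at $1$ and are absorbed at zero. \citet{TangTsai18} prove
that the best division saves about $4\sqrt{N/\pi}$ of them. In a related model
of bank defaults, \citet{Bayraktar22} obtain the orders $1$, $\sqrt N$, and $N$
for a negative, zero, and positive background drift. A unit budget amounts to
drift $1/n$ per particle, as in our $N^{1/2}$ regime. Here the drift is produced
by voting, which also makes the increments dependent, and it can instead be of
order $n^{-1/2}$ or exponentially small. These two cases give $N^{2/3}$ and
$\ln N$.

Our proof uses an idea employed by Tang and Tsai: testing the empirical
measure against solutions of the heat equation with absorption. For absorbed
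diffusions whose coefficients depend on the proportion already absorbed, see
\citet{HamblyLedger17}. In our critical regimes, the surviving proportion tends
to zero.

\paragraph{Voting power and first passage}
The drift $n^{-1/2}$ is the square-root law of \citet{Penrose46}. The
$j^{-1/2}$ decay of the survival probability of a centered random walk is also
classical; see \citet[Chapter~XII]{Feller71} and, for independent increments
with varying distributions, \citet{DSW18}. Appendix~\ref{a:one} proves the
bounds needed when the increments depend on the past.

\subsection{Basic notation}

\begin{center}\small
\begin{tabular}{@{}lp{.66\linewidth}@{}}
\toprule
Notation & Meaning\\
\midrule
$N,\ n_j,\ S_N$ & Initial size, size after $j$ steps, final size\\
$\mu,\ \sigma^2,\ p,\ q$ & Mean and variance of $X$; $p=\Pr(X>0)$, $q=1-p$\\
$F^\pm,\ \mu^\pm$ & Distribution and mean of $X$ given its sign\\
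$e_n,\ P_n,\ d_n$ & ECG, acceptance probability, and drift at size $n$\\
$\theta_n$ & Probability that an accepted proposal benefits a given member\\
$G_n$ & Distribution of a member's step, $\theta_nF^++(1-\theta_n)F^-$\\
$\theta,\ G,\ \delta$ & $\theta=\max\{p,\frac12\}$; $G=\theta F^++(1-\theta)F^-$; the mean of $G$\\
$\phi,\ \Phi$ & Standard normal density and distribution function\\
\bottomrule
\end{tabular}
\end{center}

A \emph{$G$-walk} starts at $c$ and has independent increments with
distribution $G$. The letter $C$ denotes a positive constant that does not
depend on $N$ and may change from line to line. ``With high probability''
means with probability tending to one as $N\to\infty$.

Section~\ref{s:example} gives an example of each regime.
Section~\ref{s:accepted} describes accepted proposals, and
Section~\ref{s:limit} develops the limit equation. Sections~\ref{s:five},
\ref{s:window}, and~\ref{s:other} answer the three questions in turn. The
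appendices prove the law of large numbers used in Section~\ref{s:limit}.

\section{A motivating example: five two-valued environments}\label{s:example}

Let each agent start with one unit of capital. Table~\ref{t:example} applies
Theorem~\ref{t:five} to five generators whose gains and losses are of size one
or two.

\begin{table}[htb]
\centering
\caption{The number of survivors for $c=1$ and large $N$. The absolute constant
$\Lambda$ is defined in Section~\ref{s:five}.}\label{t:example}
\smallskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}cccccrl@{}}
\toprule
& Gain & Loss & $p$ & $\mu$ & $\delta$ & Survivors\\
\midrule
A & $+2$ & $-1$ & $\frac13$ & $0$ & $\frac12$ & $\sim\frac12(3-\sqrt5)\,N$\\
B & $+1$ & $-1$ & $\frac12$ & $0$ & $0$ & $\sim\Lambda\,(2/\pi)^{1/3}N^{2/3}$\\
C & $+1$ & $-1$ & $\frac13$ & $-\frac13$ & $0$ & of order $N^{1/2}$\\
D & $+1$ & $-2$ & $\frac23$ & $0$ & $0$ & $\sim 2\ln N/\ln(9/8)$\\
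E & $+1$ & $-2$ & $\frac12$ & $-\frac12$ & $-\frac12$ & at most $5$\\
\bottomrule
\end{tabular}
\end{table}

In A, a proposal passes only if it benefits at least half of the members. In a
large society, an agent's steps are therefore $+2$ and $-1$ with almost equal
probabilities. The ruin probability of this walk is the root in $(0,1)$ of
$r=\frac12+\frac12r^3$, which gives the first entry.

Environment D is the opposite of A. Now a large society accepts almost every
proposal, and voting gives almost no protection. One vote becomes significant
only when the society has shrunk to logarithmic size. Nevertheless, A and D
have the same positive ECG at every size.

Environment C is unfavorable, yet it leaves many more survivors than the
neutral environment D. In E, the drifts at sizes $1,\dots,6$ are
$1,\frac14,\frac14,\frac1{16},\frac1{16},-\frac1{32}$, and all later ones are
negative. Six or more agents are in the pit of losses, so at most five remain.

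\section{Accepted proposals and possible final sizes}\label{s:accepted}

\subsection{The distribution of a step}

Let $(\xi_1,\dots,\xi_n)$ be a proposal conditioned on acceptance by $n$
voters. Given their signs, its components are independent, with distributions
$F^+$ and $F^-$. Moreover,
\begin{equation}\label{e:drift}
\theta_n=\frac1n\,\E(K\mid\text{acceptance}),\qquad
d_n=\mu+(\theta_n-p)(\mu^+-\mu^-)=\delta+(\theta_n-\theta)(\mu^+-\mu^-).
\end{equation}

\begin{lemma}\label{l:accepted}
\textup{(i)} For all $n$ and $p$, we have $\theta\le\theta_n\le\theta+n^{-1/2}$.

\textup{(ii)} For $n\ge2$, the distribution of $(\xi_1,\xi_2)$ is within $C/n$
of $G_n\otimes G_n$ in total variation. For all $n$ and all square-integrable
$f_i(\xi_i)$,
\[
\Var\sum_{i=1}^nf_i(\xi_i)\le2\sum_{i=1}^n\Var f_i(\xi_i).
\]
\end{lemma}

\begin{proof}
(i) Acceptance implies $K\ge n/2$, and the monotonicity of $V$ gives
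$\theta_n\ge p$. If $p\ge\frac12$, then $P_n\ge\frac12$, so
$n(\theta_n-p)\le2\E|K-np|\le\sqrt n$. The conditional distributions of $K$
form an exponential family with parameter $\ln(p/q)$, so $\theta_n$ is
nondecreasing in $p$. Comparison with $p=\frac12$ settles the case $p<\frac12$.

(ii) Let $n\ge2$, and let $A_r$ be the acceptance probability given that exactly
$r$ of the first two agents gain. The sequence $A_r$ is a convolution of the
log-concave sequence $V$ with a reflected binomial distribution. Hence
$A_0A_2\le A_1^2$. The indicators $\chi_i=\ind\{\xi_i>0\}$ therefore have common
covariance
\[
\omega=p^2q^2(A_0A_2-A_1^2)/P_n^2\le0 .
\]
Since $\Var\sum\chi_i\ge0$, we also have $|\omega|\le\Var\chi_1/(n-1)$. This
proves the first assertion. For real $a_i$, it gives
\[
\Var\sum a_i\chi_i
=(\Var\chi_1-\omega)\sum a_i^2+\omega\Bigl(\sum a_i\Bigr)^2
\le2\sum\Var(a_i\chi_i).
\]
Conditioning on the signs and using the law of total variance completes the
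proof.
\end{proof}

When $\delta=0$, the drift tends to zero at one of three rates.

\begin{lemma}\label{l:rates}
Suppose $\delta=0$. Then $d_n>0$ for all $n$, and the following hold.
\begin{enumerate}
\item[\textup{(i)}] If $p=\frac12$, then $d_n\sim\E|X|\sqrt{2/(\pi n)}$.
\item[\textup{(ii)}] If $p<\frac12$, then $1/(Cn)\le d_n\le C/n$.
\item[\textup{(iii)}] If $p>\frac12$, then $e_n\le d_n\le2e_n$, the sequence
$e_n$ decreases, and $\ln e_n=-\alpha n+O(\ln n)$, where
$\alpha=-\frac12\ln(4pq)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Here $\mu^+=-\mu^-=\E|X|$. By \eqref{e:drift} and the symmetry of $K$, we
have $d_n=\E|X|\,\E|2K-n|/n$. The central limit theorem gives
$\E|2K-n|\sim\sqrt{2n/\pi}$.

(ii) By \eqref{e:drift}, $nd_n$ is a constant multiple of
$\E(K-n/2\mid\text{acceptance})$. From $n/2$ upward, successive binomial
probabilities have ratio at most $p/q<1$, so this expectation is bounded. For
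odd $n$, it is at least $\frac12$. For even $n$, it is bounded away from zero
because $\Pr(K=n/2+1)/\Pr(K=n/2)\ge p/(2q)$.

(iii) Here $\mu=0$ and $P_n\ge\frac12$. Hence $e_n=p\mu^+w_n$, where $w_n$ is
the increase in the acceptance probability when one agent changes from
opposition to support. Explicitly,
\[
w_{2r+1}=\binom{2r}{r}(pq)^r,\qquad
w_{2r}=\frac12\binom{2r-1}{r}(pq)^{r-1}.
\]
Thus $w_{2r}/w_{2r-1}=1-1/(2r)$ and $w_{2r+1}/w_{2r}=4pq<1$, which gives both
assertions about $e_n$.
\end{proof}

\subsection{Where the decline can stop}

\begin{proposition}\label{p:terminal}
For $1\le n\le N$, we have $\Pr(S_N=n)>0$ if and only if $e_n>0$.
\end{proposition}

\begin{proof}
While the size equals $n$, the vector of capitals has independent, identically
distributed increments. If $e_n\le0$, each capital is a random walk with
nonzero increments and nonpositive mean. Another ruin then occurs almost
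surely.

Let $e_n>0$. A society of at least two agents can accept a proposal that harms
one specified member and benefits the others. It can therefore lose members
one at a time and reach size $n$ with positive probability. Since $d_n>0$, the
$n$ partial sums of increments at this size are almost surely bounded below.
For some $L$, they all stay above $-L$ with positive probability. Finally, with
positive probability, a run of unanimously supported proposals first raises all
$n$ capitals above $L$.
\end{proof}

\section{A limit equation for the size of the society}\label{s:limit}

When the drift is small, the capitals of the remaining agents behave like
Brownian motions absorbed at zero. We first describe the limiting system and
then connect it with the society.

\subsection{The equation}

Let $\phi_t$ be the centered normal density with variance $t$. Brownian motion
absorbed at zero has transition density $g_t(x,y)=\phi_t(y-x)-\phi_t(y+x)$.
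For functions on $(0,\infty)$, put
\[
\PP_tf(x)=\int_0^\infty g_t(x,y)f(y)\,dy,\qquad
\QQ_t\rho(y)=\int_0^\infty\rho(x)\,\partial_xg_t(x,y)\,dx,
\]
and let $\rho_t^0(y)=\partial_xg_t(0,y)=2y\phi_t(y)/t$. We write $\|\cdot\|$ for
the norm of $L^1(0,\infty)$ and $\langle\rho,f\rangle$ for the integral of $f$
against a density or measure $\rho$. Since
$\|\partial_xg_t(x,\cdot)\|\le\int_\R|\phi_t'|\le t^{-1/2}$,
\begin{equation}\label{e:smooth}
\|\QQ_t\rho\|\le t^{-1/2}\|\rho\|,\qquad
\sup|(\PP_tf)'|\le t^{-1/2}\sup|f| .
\end{equation}
For a measurable drift $b(t)$ that is bounded on bounded intervals, consider
\begin{equation}\label{e:mild}
\rho_t=\rho_t^0+\int_0^tb(s)\,\QQ_{t-s}\rho_s\,ds,\qquad t>0,
\end{equation}
among functions for which $\sqrt t\,\|\rho_t\|$ is bounded on every $(0,T]$.
This is the integral form of
$\partial_t\rho=\frac12\partial_y^2\rho-b\,\partial_y\rho$ with absorption at
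zero. Its initial condition represents one unit of capital divided among
infinitely many agents.

We use the following form of Gronwall's inequality, obtained by iteration. If
$\Delta,h\ge0$ are integrable on $(0,T]$, then
\begin{equation}\label{e:gronwall}
\Delta(t)\le h(t)+C\!\int_0^t\!\frac{\Delta(s)\,ds}{\sqrt{t-s}}
\ \text{ on }(0,T]
\quad\Longrightarrow\quad
\Delta(t)\le h(t)+C'\!\int_0^t\!\frac{h(s)\,ds}{\sqrt{t-s}},
\end{equation}
where $C'$ depends only on $C$ and $T$.

\begin{lemma}\label{l:linear}
Equation \eqref{e:mild} has a unique solution $\rho^b$, and this solution is
nonnegative. Write $M^b(t)=\|\rho_t^b\|$ for its mass.
\begin{enumerate}
\item[\textup{(i)}] From any positive time onward, $\rho^b$ evolves as the
density of Brownian motion with drift $b$ absorbed at zero. The mass is
positive and strictly decreasing.
\item[\textup{(ii)}] If $b\le\tilde b$ and $f\ge0$ is bounded and nondecreasing,
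then $\langle\rho^b_t,f\rangle\le\langle\rho^{\tilde b}_t,f\rangle$. In
particular, $M^b\le M^{\tilde b}$.
\item[\textup{(iii)}] $M^0(t)=\sqrt{2/(\pi t)}$. For constant $b$, we have
$M^b(\infty)=2\max\{b,0\}$.
\item[\textup{(iv)}] If $|b|,|\tilde b|\le A$ and $t\le T$, then
\[
\|\rho^{\tilde b}_t-\rho^b_t\|\le
C_{A,T}\int_0^t\frac{|\tilde b(s)-b(s)|\,M^b(s)}{\sqrt{t-s}}\,ds .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Splitting the integral at $t/2$ gives
\[
\sqrt t\int_0^t\frac{e^{-R(t-s)}}{\sqrt{s(t-s)}}\,ds\le\frac{C}{\sqrt R}.
\]
By \eqref{e:smooth}, the right side of \eqref{e:mild} is therefore a contraction
in the norm $\sup_{t\le T}\sqrt t\,e^{-Rt}\|\rho_t\|$ when $R$ is large. This
proves existence and uniqueness.

Let $\rho^{b,x}_t$ be the density of $x+W_t+\int_0^tb$ absorbed at zero, where
$W$ is a standard Brownian motion. Apply It\^o's formula to $\PP_{t-s}f$ with
$f\in C_c^\infty(0,\infty)$. It shows that $\rho^{b,x}/x$ solves \eqref{e:mild}
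with $\rho_t^0$ replaced by $g_t(x,\cdot)/x$. This function has norm at most
$t^{-1/2}$ and tends to $\rho^0_t$ in $L^1$ as $x\downarrow0$. By
\eqref{e:gronwall}, $\rho^{b,x}_t/x\to\rho^b_t$ in $L^1$.

Nonnegativity follows, and comparison of paths driven by the same $W$ gives
(ii). For constant $b$, the Cameron--Martin formula gives
$\rho_t^b(y)=\rho^0_t(y)e^{by-b^2t/2}$. Its mass is
$2b\,\Phi(b\sqrt t)+2\phi(b\sqrt t)/\sqrt t>0$, which proves (iii). Together
with (ii) and the Markov property, it also proves (i).

For (iv), subtract the two equations and write
$\tilde b\rho^{\tilde b}-b\rho^b=\tilde b(\rho^{\tilde b}-\rho^b)+(\tilde b-b)\rho^b$.
Then use \eqref{e:smooth}, \eqref{e:gronwall}, and the fact that the convolution
of $t^{-1/2}$ with itself is constant.
\end{proof}

In a voting society, the drift is a function of the mass. Call
$\beta:(0,\infty)\to\R$ \emph{admissible} if it is continuously differentiable,
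nonincreasing, and bounded below, if $\beta(0+)=\infty$, and if $u|\beta'(u)|$
is bounded on $[1,\infty)$. Put
$\beta_{[\varepsilon]}(u)=\beta(\max\{u,\varepsilon\})$. Then
\begin{equation}\label{e:lip}
v\,|\beta_{[\varepsilon]}(u)-\beta_{[\varepsilon]}(v)|\le C_\varepsilon|u-v|,
\qquad u,v\ge0 .
\end{equation}
For $u\ge v/2$, this follows from the bound on the derivative; for $u<v/2$, it
follows from the boundedness of $\beta_{[\varepsilon]}$.

\begin{lemma}\label{l:nonlinear}
For admissible $\beta$, exactly one drift $b$ that is bounded on bounded
intervals satisfies
\begin{equation}\label{e:feedback}
b(t)=\beta(M^b(t)),\qquad t>0 .
\end{equation}
This drift is eventually positive. The final mass $\Lambda_\beta=M^b(\infty)$
is positive and satisfies
\begin{equation}\label{e:bounds}
2\beta(\infty)\le\Lambda_\beta\le2\beta(\Lambda_\beta).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{e:lip}, the map $\rho\mapsto\beta_{[\varepsilon]}(\|\rho\|)\rho$ is
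Lipschitz on $L^1$. The contraction argument above thus gives a unique solution
on $(0,T]$ with $\beta_{[\varepsilon]}$ in place of $\beta$. For either
function, any solution has $b\ge\beta(\infty)$, so its mass is at least
$M^{\beta(\infty)}(T)>0$. For smaller $\varepsilon$, the two problems coincide.
This proves existence and uniqueness.

The drift is nondecreasing. If it were never positive, then $M^b\le M^0$ would
tend to zero, contradicting $\beta(0+)=\infty$. Brownian motion with a positive
constant drift avoids zero with positive probability, so $\Lambda_\beta>0$.
Finally, $\beta(\infty)\le b\le\beta(\Lambda_\beta)$, and
Lemma~\ref{l:linear}(ii),(iii) gives \eqref{e:bounds}.
\end{proof}

\subsection{A law of large numbers}\label{ss:lln}

In the rest of this section, the generator may depend on $N$. We assume that
the third absolute moments of $G_n$ are bounded uniformly in $n$ and $N$. We
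also assume that, as $n,N\to\infty$, the distributions $G_n$ converge in total
variation to a fixed distribution $G$ with mean zero and variance one. For a
fixed generator with $\delta=0$, this holds by Lemma~\ref{l:accepted}, after a
change in the unit of capital.

For a centered $G$-walk $Y$ with ruin step $\tau$, define
\begin{equation}\label{e:U}
U=c+\E|Y_\tau| .
\end{equation}
This is the initial capital plus the expected debt left unpaid at ruin. It is
finite by Lemma~\ref{l:one} in Appendix~\ref{a:one}. Choose a capital scale
$\ell=\ell_N$ and a population scale $m=m_N$ such that
\begin{equation}\label{e:scales}
\ell\to\infty,\qquad m\to\infty,\qquad \ell m=NU .
\end{equation}
By \emph{time} $t$ we mean step $\lfloor t\ell^2\rfloor$. Let $\nu_t$ put mass
$1/m$ at the point $Y/\ell$ for each agent who remains at time $t$ and has
capital $Y$. Its total mass is $M_N(t)=n_{\lfloor t\ell^2\rfloor}/m$.

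Small societies have large drifts, so we introduce a cutoff. Choose
$k=k_N\le N$ such that, for a constant $A$,
\begin{equation}\label{e:cutoff}
k\to\infty,\qquad |d_n|\le A/\ell\quad\text{for }k\le n\le N .
\end{equation}
In the \emph{padded society}, whenever fewer than $k$ agents remain, dummy
individualists bring the number of voters up to $k$. The dummies are not
counted as members. The padded and actual societies coincide up to and
including the first step at which the size is below $k$. The rescaled drift of
the padded society is the random function
\[
b_N(t)=\ell\,d_{\max\{n_{\lfloor t\ell^2\rfloor},\,k\}},\qquad |b_N|\le A .
\]

\begin{proposition}\label{p:lln}
In the padded society, $\E M_N(t)\le C_T/\sqrt t$ for $0<t\le T$ and all large
$N$. For every $t>0$ and every bounded continuous $f$ on $(0,\infty)$,
\[
\E\bigl|\langle\nu_t,f\rangle-\langle\rho_t^{b_N},f\rangle\bigr|\to0 .
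\]
In particular, $\E|M_N(t)-M^{b_N}(t)|\to0$.
\end{proposition}

The proof is in Appendix~\ref{a:lln}.

\subsection{From finite times to the final size}

\begin{lemma}\label{l:escape}
Let $B,\eta>0$. Suppose that, at time $t$ in the actual society, $d_n\ge B/\ell$
for every $n$ not exceeding the current size. The conditional probability that
a given member is ruined after time $t+\eta$ is at most $4v/(B^2\eta)$, where
$v$ bounds the variances of all the $G_n$.
\end{lemma}

\begin{proof}
We use the inequality of \citet{DubinsSavage65}. If $Z$ is a martingale
starting at zero and $\langle Z\rangle_j$ is the sum of its first $j$
conditional variances, then
\[
\Pr\bigl(Z_j\ge y+a\langle Z\rangle_j\text{ for some }j\bigr)\le\frac1{1+ay},
\qquad a,y>0 .
\]
Let $-Z$ be the sum of the agent's centered increments after time $t$, stopped
at ruin. Ruin after a further $j>\eta\ell^2$ steps requires
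\[
Z_j\ge\frac{Bj}{\ell}\ge\frac{B\eta\ell}{2}+\frac{B}{2v\ell}\langle Z\rangle_j .
\]
The inequality now gives the assertion.
\end{proof}

\begin{proposition}\label{p:final}
Let $\beta$ be admissible, and extend it by continuity to $[0,\infty]$. Suppose
that $\ell d_n\to\beta(u)$ whenever $N\to\infty$ and $n/m\to u\in[0,\infty]$.
Then $S_N/m\to\Lambda_\beta$ in probability.
\end{proposition}

\begin{proof}
Let $b$ solve \eqref{e:feedback} and put $M=M^b$. Take
$0<\varepsilon<\Lambda_\beta$ and $k=\lceil\varepsilon m\rceil$. By compactness
of $[\varepsilon,\infty]$, condition \eqref{e:cutoff} holds, and
$b_N=\beta_{[\varepsilon]}(M_N)+o(1)$ uniformly. Proposition~\ref{p:lln},
Lemma~\ref{l:linear}(iv), and \eqref{e:lip} give, for $t\le T$,
\[
\E|M_N(t)-M(t)|\le h_N(t)+C\int_0^t\frac{\E|M_N(s)-M(s)|}{\sqrt{t-s}}\,ds,
\]
where $h_N(t)\to0$ and $h_N(t)\le C/\sqrt t$. By \eqref{e:gronwall} and
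dominated convergence, $M_N(t)\to M(t)$ in probability for every $t$. Since
$M(t)>\varepsilon$, with high probability no dummy has been used by time $t$.
The convergence therefore holds in the actual society too.

Choose $t_1$ and $u_1>M(t_1)$ with $\beta(u_1)>0$, and put $B=\beta(u_1)/2$. For
large $N$, we have $\ell d_n\ge B$ for all $n\le u_1m$. By
Lemma~\ref{l:escape}, for $T>t_1$,
\begin{equation}\label{e:late}
\E\bigl[M_N(T)-S_N/m;\ M_N(t_1)\le u_1\bigr]\le\frac{4vu_1}{B^2(T-t_1)} .
\end{equation}
The event in this expectation has high probability. Let $N\to\infty$ and then
$T\to\infty$.
\end{proof}

\section{Five orders of survival}\label{s:five}

\subsection{The classification}

Let $\Lambda$ be the final mass $\Lambda_\beta$ for $\beta(u)=u^{-1/2}$. It is
an absolute constant, and Lemma~\ref{l:nonlinear} gives
$0<\Lambda\le2^{2/3}$.

\begin{theorem}[Number of survivors]\label{t:five}
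Fix $c>0$ and a generator satisfying \eqref{e:standing}, and define $\delta$ by
\eqref{e:delta}. For individualists under symmetrized majority, the following
hold as $N\to\infty$, with convergence in probability.
\begin{enumerate}
\item[\textup{(a)}] If $\delta>0$, then $S_N/N$ converges to the probability
that a $G$-walk stays positive forever. This probability is positive.
\item[\textup{(b)}] If $\delta=0$ and $p=\frac12$, then $S_N/m_N\to\Lambda$,
where
\begin{equation}\label{e:mN}
m_N=\biggl(\sqrt{\frac2\pi}\;\frac{U\,\E|X|}{\sigma^2}\;N\biggr)^{2/3}
\end{equation}
and $U$ is given by \eqref{e:U} for the walk with increments distributed
as~$X$.
\item[\textup{(c)}] If $\delta=0$ and $p<\frac12$, there is a constant $C$ such
that $\sqrt N/C\le S_N\le C\sqrt N$ with high probability.
\item[\textup{(d)}] If $\delta=0$ and $p>\frac12$, then
\[
\frac{S_N}{\ln N}\to\frac{2}{\ln\bigl(1/(4pq)\bigr)} .
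\]
\item[\textup{(e)}] If $\delta<0$, then $n_*=\max\{n:e_n>0\}$ is finite, and
$1\le S_N\le n_*$ almost surely for every $N$. For $N\ge n_*$, the value $n_*$
has positive probability.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $s_j$ be the probability that a $G$-walk stays positive for $j$ steps.
Since $\delta>0$ and $c>0$, we have $s_j\downarrow s_\infty>0$. By
Lemma~\ref{l:accepted}(i), every $G_n$ stochastically dominates $G$. Hence
$\E S_N/N\ge s_\infty$. For fixed $j$, we have $n_j\ge2^{-j}N$, so
Lemma~\ref{l:accepted} shows that the first $j$ steps of two agents converge in
total variation to those of independent $G$-walks stopped at ruin. By
Chebyshev's inequality, $n_j/N\to s_j$. Since $S_N\le n_j$ for every $j$, the
positive part of $S_N/N-s_\infty$ tends to zero in mean. The lower bound on
$\E S_N$ then gives the same conclusion for the negative part.

\smallskip
In (b)--(d), choose the unit of capital so that $G$ has variance one. Formula
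\eqref{e:mN} does not depend on this unit.

\smallskip
(b) Here $G$ is the distribution of $X$. Take $m=m_N$ and $\ell=NU/m$, so that
$\ell=\sqrt{\pi m/2}\,/\,\E|X|$. By Lemma~\ref{l:rates}(i),
$\ell d_n\sim\sqrt{m/n}$ as $n\to\infty$, and $\ell d_n\to\infty$ for bounded
$n$. Proposition~\ref{p:final} applies with $\beta(u)=u^{-1/2}$.

\smallskip
(c) Take $m=\sqrt N$ and $\ell=U\sqrt N$. By Lemma~\ref{l:rates}(ii),
\[
\frac{m}{C_0n}\le\ell d_n\le\frac{C_0m}{n}
\]
for a constant $C_0$. Given $T\ge1$, pad the society with
$k=\lceil\varepsilon m\rceil$, where $\varepsilon=M^0(T)/2$. Since $b_N\ge0$, we
have $M^{b_N}(T)\ge2\varepsilon$. By Proposition~\ref{p:lln}, with high
probability no dummy is used by time $T$.

First take $T=1$. The boundedness of $b_N$ gives a constant $u_1\ge1$ such that,
in the actual society, $M_N(1)\le u_1$ with high probability. This proves the
upper bound.

On this event, the rescaled drift after time $1$ is at least $B=1/(C_0u_1)$.
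Let $u_0>0$ be the final mass for the drift $B\ind_{[1,\infty)}$. For every
fixed $T>1$, Proposition~\ref{p:lln} and Lemma~\ref{l:linear}(ii) show that
$M_N(T)\ge\frac34u_0$ with high probability. Estimate \eqref{e:late} holds with
$t_1=1$, so Markov's inequality gives
\[
\limsup_{N\to\infty}\Pr(S_N<u_0m/2)\le\frac{16vu_1}{u_0B^2(T-1)} .
\]
The constants $u_0$, $u_1$, and $B$ do not depend on $T$. Letting $T\to\infty$
proves the lower bound.

\smallskip
(d) With $\alpha$ from Lemma~\ref{l:rates}(iii), take $m=(\ln N)/\alpha$ and
$\ell=NU/m$. We must show that $S_N/m\to1$. Fix $B>0$, and let $k$ be the least
$n$ with $e_n\le B/\ell$. That lemma gives $k/m\to1$ and
\[
0<\ell d_n\le2B\quad(n\ge k),\qquad \ell d_n>B\quad(n<k).
\]
For each $u>1$, it also gives $\ell d_n\to0$ uniformly in $n\ge um$.

Put $t_0=2/\pi$, so that $M^0(t_0)=1$, and consider the padded society. For
$t<t_0$, we have $M^{b_N}(t)\ge M^0(t)>1$. By Proposition~\ref{p:lln},
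$b_N(t)\to0$ in probability, and with high probability no dummy is used by time
$t$. Let $\bar b=2B\ind_{[t_0,\infty)}$ and $0<\eta<t_0/2$. By
Lemma~\ref{l:linear} and dominated convergence,
\[
M^{b_N}(t_0+\eta)\le M^{\max\{b_N,\bar b\}}(t_0+\eta)
\longrightarrow M^{\bar b}(t_0+\eta)<M^{\bar b}(t_0)=1
\]
in probability. Thus, with high probability, the padded society has fewer than
$k$ members at time $t_0+\eta$, and so does the actual society. This proves the
upper bound.

For the lower bound, fix a small $\varepsilon>0$. Let $f$ be continuous and
nondecreasing, equal to $0$ on $(0,\varepsilon]$ and to $1$ on
$[2\varepsilon,\infty)$. At $t=t_0-\eta$,
\[
\langle\rho_t^{b_N},f\rangle\ge\langle\rho_t^0,f\rangle
\ge M^0(t)\,e^{-2\varepsilon^2/t}\ge1-2\pi\varepsilon^2 .
\]
With high probability, we can therefore select
$\lfloor(1-7\varepsilon^2)m\rfloor$ members of the actual society whose capitals
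at time $t_0-\eta$ exceed $\varepsilon\ell$. All drifts are positive. By Doob's
maximal inequality, a selected agent is ruined by time $t_0+2\eta$ with
probability at most $3v\eta/\varepsilon^2+o(1)$. By Lemma~\ref{l:escape} at time
$t_0+\eta$, later ruin has probability at most $4v/(B^2\eta)+o(1)$. Hence
\[
\limsup_{N\to\infty}\Pr\bigl(S_N<(1-8\varepsilon^2)m\bigr)
\le\frac1{\varepsilon^2}
\Bigl(\frac{3v\eta}{\varepsilon^2}+\frac{4v}{B^2\eta}\Bigr).
\]
The left side depends on neither $B$ nor $\eta$. Let $B\to\infty$ and then
$\eta\to0$.

\smallskip
(e) We have $e_1>0$ and $d_n\to\delta<0$, so $n_*$ is well defined and finite.
Apply Proposition~\ref{p:terminal}.
\end{proof}

Every generator that satisfies \eqref{e:standing} and is symmetric about zero
belongs to case (b). Its ECG is positive at every size, but the surviving
fraction still tends to zero, at the rate $N^{-1/3}$. In case (d), the leading
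term does not depend on the initial capital.

\subsection{Survival is not mirrored}

The shift identity of \citet{CheAf24} states that, under symmetrized majority,
an individualist's ECG with generator $X$ exceeds that with generator $-X$ by
exactly $\E X$. Opposite neutral environments thus have equal ECGs.

\begin{corollary}\label{c:mirror}
Let $X$ satisfy \eqref{e:standing}, with $\mu=0$ and $p<\frac12$. The generators
$X$ and $-X$ give the same ECG at every society size. Under $X$, a positive
fraction of the agents survives. Under $-X$, the number of survivors is
asymptotic in probability to $2\ln N/\ln(1/(4pq))$.
\end{corollary}

\begin{proof}
The equality $p\mu^++q\mu^-=0$ and the inequality $p<q$ give
$\mu^++\mu^->0$. Hence $X$ belongs to case (a), while $-X$ belongs to case (d).
\end{proof}

\section{Between heaven and hell}\label{s:window}

Consider a location family $X^\mu=X^0+\mu$. Assume that $X^0$ has mean zero,
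median zero, a finite third moment, and a density that is continuous at zero
with value $f_0>0$. The behavior near the neutral environment is governed by
\[
\gamma=2f_0\,\E|X^0| .
\]
For Gaussian gains, $\gamma=2/\pi$. Let $\lambda(z)=\phi(z)/\Phi(z)$. We use the
standard properties $-1<\lambda'<0$ and $\lambda(-w)-w\downarrow0$ as
$w\to\infty$. They show that $\lambda(-w)/w$ decreases from $\infty$ to $1$ on
$(0,\infty)$. For $\gamma<1$, let $w_\gamma$ be the unique positive solution of
$\gamma\lambda(-w)=w$. For $x\in\R$, define
\[
\beta_x(u)=x+\sqrt{\frac{\pi}{2u}}\;
\lambda\Bigl(\gamma x\sqrt{2u/\pi}\Bigr),\qquad u>0 .
\]

\begin{theorem}[Transition window]\label{t:window}
Under these assumptions, let $m_N$ be given by \eqref{e:mN} for $X^0$. Fix
$x\in\R$, and let the society of initial size $N$ face the generator
$X^{\mu_N}$, where
\[
\mu_N=x\,\E|X^0|\sqrt{\frac{2}{\pi m_N}} .
\]
Then $\beta_x$ is admissible, and $S_N/m_N\to\Psi(x):=\Lambda_{\beta_x}>0$ in
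probability. Moreover,
\begin{enumerate}
\item[\textup{(i)}] $\Psi(0)=\Lambda$, and $\Psi(x)-2x\to0$ as $x\to+\infty$;
\item[\textup{(ii)}] if $\gamma<1$, then
$\Psi(x)<\pi w_\gamma^2/(2\gamma^2x^2)$ for $x<0$;
\item[\textup{(iii)}] if $\gamma>1$, then $\Psi(x)-2(\gamma-1)|x|\to0$ as
$x\to-\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $x\ge0$, the function $\beta_x$ decreases to $\beta_x(\infty)=x$. For $x<0$,
\begin{equation}\label{e:betaneg}
\beta_x(u)=|x|\Bigl(\gamma\,\frac{\lambda(-w)}{w}-1\Bigr),\qquad
w=\gamma|x|\sqrt{2u/\pi},
\end{equation}
which decreases to $\beta_x(\infty)=(1-\gamma)x$. In both cases
$\beta_x(0+)=\infty$. Since $|\lambda'|<1$, the function $u|\beta_x'(u)|$ is
bounded on $[1,\infty)$. Thus $\beta_x$ is admissible.

We next compute the drift as $\mu\to0$. We have $p=\frac12+f_0\mu+o(\mu)$ and
$\mu^+-\mu^-\to2\E|X^0|$. Suppose that $n\to\infty$ and
$2f_0\mu\sqrt n\to z\in\R$. Then $2(K-np)/\sqrt n$ is bounded in $L^2$ and
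converges in distribution to a standard normal variable $Z$. Acceptance
corresponds in the limit to $Z>-z$, and $\E(Z\mid Z>-z)=\lambda(z)$. By
\eqref{e:drift},
\begin{equation}\label{e:local}
\frac{\sqrt n\,d_n}{\E|X^0|}\to\frac z\gamma+\lambda(z).
\end{equation}
For fixed $n$, the drift converges to its positive value at $\mu=0$. Finally,
Lemma~\ref{l:accepted}(i) and $\delta=\mu+(\theta-p)(\mu^+-\mu^-)$ give,
uniformly for small $\mu$,
\begin{equation}\label{e:far}
d_n=\delta+O(n^{-1/2}),\qquad
\delta=\begin{cases}\mu,&\mu\ge0,\\ (1-\gamma+o(1))\,\mu,&\mu<0 .\end{cases}
\end{equation}

Choose the unit of capital so that $\sigma=1$, and let $G$ be the distribution
of $X^0$. Translation is continuous in $L^1$, so the assumptions of
Section~\ref{ss:lln} hold. Take $m=m_N$ and
$\ell=NU/m=\sqrt{\pi m/2}\,/\,\E|X^0|$. Then $\ell\mu_N=x$. If
$n/m\to u\in(0,\infty)$, then \eqref{e:local} applies with
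$z=\gamma x\sqrt{2u/\pi}$ and gives $\ell d_n\to\beta_x(u)$. For $u=0$, we get
$\ell d_n\to\infty$ from \eqref{e:local} with $z=0$ and from the case of fixed
$n$. For $u=\infty$, we use \eqref{e:far}. Proposition~\ref{p:final} now proves
the convergence.

The bound $\lambda(z)\le\max\{-z,0\}+\lambda(0)$ gives
$\beta_x(u)\le\beta_x(\infty)+u^{-1/2}$. By \eqref{e:bounds},
\[
2\beta_x(\infty)\le\Psi(x)\le2\beta_x(\infty)+2\Psi(x)^{-1/2}.
\]
Together with $\beta_0(u)=u^{-1/2}$, this proves (i) and (iii). Assertion (ii)
follows from $\beta_x(\Psi(x))>0$ and \eqref{e:betaneg}.
\end{proof}

The function $\Psi$ depends on the family only through $\gamma$. The same
parameter decides the outcome in a fixed, slightly unfavorable environment.

\begin{corollary}\label{c:hell}
Consider a location family as in Theorem~\textup{\ref{t:window}}. If
$\gamma>1$, a positive fraction of the agents survives for every fixed $\mu<0$
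sufficiently close to zero. If $\gamma<1$, then for all $\mu<0$ sufficiently
close to zero we have $S_N\le n_*(\mu)<\infty$ almost surely for every $N$, and
\[
n_*(\mu)\sim\Bigl(\frac{w_\gamma}{2f_0\mu}\Bigr)^2\qquad(\mu\uparrow0).
\]
\end{corollary}

\begin{proof}
By \eqref{e:far}, $\delta$ has the sign of $\gamma-1$, so case (a) or (e) of
Theorem~\ref{t:five} applies. Let $\gamma<1$, and take any sequence with
$\mu\uparrow0$ and $2f_0|\mu|\sqrt n\to w\in[0,\infty]$. By \eqref{e:local},
\eqref{e:far}, and the case of fixed $n$, the drift is eventually positive if
$w<w_\gamma$ and eventually negative if $w>w_\gamma$. This gives the asymptotic
formula.
\end{proof}

For Gaussian gains, $w_\gamma\approx0.941$, so $\mu^2n_*(\mu)/\sigma^2$ tends to
$\pi w_\gamma^2/2\approx1.39$. The symmetric distribution with
$\Pr(|X^0|>y)=(1+y)^{-4}$ has $\gamma=4/3$. For this family, a small shift in
\emph{either} direction raises the order of $S_N$ from $N^{2/3}$ to $N$.

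\section{Can another voting body save more agents?}\label{s:other}

We now allow any procedure for accepting or rejecting proposals. It may involve
groups, altruists, weights, or changing thresholds. It may use all capitals,
the whole history, and the full current proposal. Some restriction is needed,
since rejecting everything saves everyone. We require only a lower bound on the
probability of acceptance.

\begin{theorem}\label{t:other}
Let $X$ satisfy \eqref{e:standing}, with $\mu\le0$, and let $0<a\le\frac12$.
Suppose that in every round the conditional probability of acceptance, given
all earlier rounds, is at least $a$. Then
\[
\E S_N\le C\,N^{2/3}\ln^{1/3}(1/a),
\]
where $C$ depends only on $c$ and the distribution of $X$.
\end{theorem}

\begin{proof}
Draw gains for all $N$ agents in every round, ignoring those of ruined agents.
If nobody remains, accept all later proposals. Let $F_N$ be the distribution of
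one proposal. Given the history up to an acceptance, the probability that the
next accepted proposal lies in a set $D\subseteq\R^N$ is at most
\[
\sum_{r\ge1}(1-a)^{r-1}F_N(D)=F_N(D)/a .
\]
The first $j$ accepted proposals therefore have density at most $a^{-j}$ with
respect to $j$ independent proposals.

The size $n_j$ is a function of these proposals. If they were independent with
distribution $F_N$, it would be binomial with parameters $N$ and
$s_j\le C/\sqrt j$. The last bound is Lemma~\ref{l:one}(i), applied to the
dominating walk with increments $X-\mu$. Put $L=\ln(1/a)$. By Jensen's
inequality,
\[
\E S_N\le\E n_j\le\ln\E e^{n_j}\le jL+(e-1)Ns_j\le jL+CN/\sqrt j .
\]
If $L\le N$, take $j=\lceil(N/L)^{2/3}\rceil$. Otherwise, use $S_N\le N$.
\end{proof}

\citet{CheAf24} call a voting body \emph{antisymmetric} if a proposal under $X$
and its negative under $-X$ have acceptance probabilities summing to one. This
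class contains individualists and arbitrary disjoint utilitarian or
majoritarian groups under symmetrized majority.

\begin{corollary}\label{c:optimal}
Let $X$ satisfy \eqref{e:standing} and be symmetric about zero. Suppose that
each round is decided by an antisymmetric voting body, which may be chosen
using the history. Then $\E S_N\le CN^{2/3}$. Individualists under symmetrized
majority attain this order.
\end{corollary}

\begin{proof}
A proposal and its negative have the same distribution, so an antisymmetric
body accepts with probability $\frac12$. Apply Theorems~\ref{t:other}
and~\ref{t:five}(b).
\end{proof}

Theorem~\ref{t:other} also shows that saving a fixed fraction of the agents when
$\mu\le0$ forces $a$ to be exponentially small in $N$. Unanimity works in this
way, and so does majority in environment A of Table~\ref{t:example}.

\section{Conclusion}

\paragraph{What expected gains say about survival}
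The signs of the one-round ECGs identify the sizes at which a society can
remain forever (Proposition~\ref{p:terminal}). Which size it reaches depends on
the gain per accepted proposal. Dividing by the acceptance probability destroys
the mirror symmetry of ECGs, and opposite neutral environments can then have
very different outcomes (Corollary~\ref{c:mirror}).

\paragraph{How much majority protects}
Under \eqref{e:standing}, majority voting by individualists produces exactly
five orders of survival (Theorem~\ref{t:five}). A pit of losses with $\delta<0$
bounds the final size independently of the initial one. Symmetric neutral
environments leave order $N^{2/3}$, and neither cooperation nor full information
improves this order within the class of antisymmetric bodies
(Corollary~\ref{c:optimal}).

\paragraph{Beyond the settings studied}
Several questions remain open. We have not proved that $S_N/\sqrt N$ converges
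in case (c). There the leading term of $d_n$ depends on the parity of $n$, so an
additional averaging argument is needed. We have no closed form for $\Lambda$.
In case (e), we know the possible values of $S_N$ but not its limiting
distribution. Gains without a finite third moment are not covered.

\appendix

\section{The ruin of one agent}\label{a:one}

Let $Y_0=c$, and let $\tau$ be the first step with $Y_\tau\le0$. Suppose that,
before $\tau$ and given the past, the increments of $Y$ have means of absolute
value at most $A/\ell$, second moments tending to one uniformly as
$\ell\to\infty$, and uniformly bounded third absolute moments. We may assume
$A\ge1$. An agent's capital in the padded society has these properties. So does
a centered random walk with variance one and a finite third moment, for
every~$\ell$.

\begin{lemma}\label{l:one}
Fix $T>0$. For all sufficiently large $\ell$, the following hold.
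\begin{enumerate}
\item[\textup{(i)}] For $1\le j\le T\ell^2$,
\[
\E(\tau\wedge j)\le C\sqrt j,\qquad \Pr(\tau>j)\le C/\sqrt j,\qquad
\E|Y_{\tau\wedge j}|\le C .
\]
\item[\textup{(ii)}] For $1\le r\le T\ell^2$,
\[
\E\bigl[|Y_\tau|;\ r<\tau\le T\ell^2\bigr]\le C(r^{-1/4}+\ell^{-1/2}).
\]
\end{enumerate}
In addition, for $t>0$, $J=\lfloor t\ell^2\rfloor$, and $0<\varepsilon<t/2$,
\begin{equation}\label{e:boundary}
\limsup_{\ell\to\infty}\ \ell\,\Pr(\tau>J,\ Y_J\le\varepsilon\ell)
\le C_t\sqrt\varepsilon .
\end{equation}
\end{lemma}

\begin{proof}
Write $L_j=\E(\tau\wedge j)$. Let $\xi$ have the conditional distribution of an
increment from capital $y>0$. For large $\ell$, we have $\E\xi^2\ge\frac34$.

\emph{The debt at ruin.} Put $h(y)=\sqrt{\max\{y+R,0\}}$ and $z=y+R$, where
$R\ge1$. Then, with an absolute constant,
\[
\Bigl|h(y+\xi)-z^{1/2}-\tfrac12\xi z^{-1/2}+\tfrac18\xi^2z^{-3/2}\Bigr|
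\le C|\xi|^3z^{-5/2}.
\]
For $|\xi|\le z/2$, this is Taylor's formula. Otherwise, each term on the left
satisfies the bound separately. Fix $R$ so large that the expectation of the
right side is at most $z^{-3/2}/32$. The drift term is at most
$A/(2\ell\sqrt z)$. This is at most $z^{-3/2}/32$ if $z\le\ell/(16A)$, and at
most $C\ell^{-3/2}$ otherwise. Hence
\[
\E h(y+\xi)-h(y)\le-\tfrac1{32}z^{-3/2}+C\ell^{-3/2}.
\]
The expected debt created by the step satisfies
\[
\E\max\{-y-\xi,0\}\le\min\{\E|\xi|,\ y^{-2}\E|\xi|^3\}\le Cz^{-3/2}.
\]
Summing these inequalities from step $r$ to step $\tau\wedge j$ and using
$h\ge0$ gives
\begin{equation}\label{e:debt}
\E\bigl[|Y_\tau|;\ r<\tau\le j\bigr]
\le C\,\E[h(Y_r);\ \tau>r]+C\ell^{-3/2}L_j .
\end{equation}
Also, $\E Y_{\tau\wedge j}\le c+AL_j/\ell$. Together with \eqref{e:debt} for
$r=0$, this yields
\begin{equation}\label{e:abs}
\E|Y_{\tau\wedge j}|\le C(1+L_j/\ell).
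\end{equation}

\emph{The time before ruin.} The function $\psi(y)=\sqrt{y^2+j}$ is convex and
$1$-Lipschitz, and $\psi''\ge1/(12\sqrt j)$ on $[-2\sqrt j,2\sqrt j]$. For $j$
above a fixed constant, $\E[\xi^2;|\xi|\le\sqrt j]\ge\frac12$. Therefore
\[
\E\psi(y+\xi)-\psi(y)\ge-\frac A\ell+\frac{\ind\{y\le\sqrt j\}}{48\sqrt j}.
\]
Sum this inequality, and use \eqref{e:abs} and
$\psi(Y_{\tau\wedge j})-\psi(c)\le|Y_{\tau\wedge j}|$. The expected number of
indices $i<\tau\wedge j$ with $Y_i\le\sqrt j$ is then at most
$C\sqrt j\,(1+L_j/\ell)$. Markov's inequality and \eqref{e:abs} give the same
bound for the indices with $Y_i>\sqrt j$. Thus
\[
L_j\le C\sqrt j\,(1+L_j/\ell),
\]
and enlarging $C$ covers the remaining small $j$. If
$\sqrt j\le\ell/(2C)$, it follows that $L_j\le2C\sqrt j$. Since $L_j/j$ is
nonincreasing, this extends to $j\le T\ell^2$ with a larger constant. The other
bounds in (i) follow from $\Pr(\tau>j)\le L_j/j$ and \eqref{e:abs}.

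By (i) and the Cauchy--Schwarz inequality,
$\E[h(Y_r);\tau>r]\le Cr^{-1/4}$. Substitution into \eqref{e:debt} proves (ii).

\emph{Capitals near zero.} After ruin, continue $Y$ with independent standard
normal increments. Put $J'=J-\lfloor\varepsilon\ell^2\rfloor$ and condition on
the history up to step $J'$. Consider the sum of the centered increments from
$J'$ to $J$, divided by $\ell\sqrt\varepsilon$. Its conditional variances sum to
$1+o(1)$, and its conditional third absolute moments sum to $o(1)$, uniformly in
the history. By the martingale central limit theorem
\citep[Corollary~3.1]{HallHeyde80}, it is asymptotically standard normal along
every sequence of histories, and hence uniformly.

The accumulated drift has absolute value at most $A\varepsilon\ell$. Thus
$0<Y_J\le\varepsilon\ell$ requires the normalized sum to lie in an interval of
length $(1+2A)\sqrt\varepsilon$ determined by the history. This has conditional
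probability at most $C\sqrt\varepsilon+o(1)$. Multiplying by
$\Pr(\tau>J')\le C_t/\ell$ proves \eqref{e:boundary}.
\end{proof}

\section{Proof of the law of large numbers}\label{a:lln}

We prove Proposition~\ref{p:lln}. The bound $\E M_N(t)\le C_T/\sqrt t$ follows
from Lemma~\ref{l:one}(i) and $N/m=\ell/U$; for $t\ell^2<1$, it is immediate.
Below, $Y^i$ and $\tau_i$ denote agent $i$'s capital and ruin step in the padded
society.

\paragraph{An approximate integral equation}
Fix $t>0$ and $f\in C_c^\infty(0,\infty)$. We first show that
\begin{equation}\label{e:approx}
\E\biggl|\langle\nu_t,f\rangle-\langle\rho^0_t,f\rangle
-\int_0^tb_N(s)\bigl\langle\nu_s,(\PP_{t-s}f)'\bigr\rangle\,ds\biggr|\to0 .
\end{equation}
Let $H(s,y)=\PP_{t-s}f(y)$, extended to an odd function of $y\in\R$. It has
bounded derivatives of all orders on $[0,t]\times\R$ and satisfies
\[
H_s+\tfrac12H_{yy}=0,\qquad H(s,0)=0,\qquad
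H_y(0,0)=\langle\rho_t^0,f\rangle .
\]
Put $J=\lfloor t\ell^2\rfloor$ and
\[
\Sigma_j=\sum_{i=1}^N
H\Bigl(\frac{j\wedge\tau_i}{\ell^2},\frac{Y^i_{j\wedge\tau_i}}{\ell}\Bigr),
\qquad 0\le j\le J .
\]
By Taylor's formula, the increment of a remaining agent's term has conditional
mean $\ell^{-2}(b_NH_y+o(1))$, uniformly. Its conditional variance is at most
$C\ell^{-2}$. By Lemma~\ref{l:accepted}(ii), with the zero function for each
dummy, the conditional variance of $\Sigma_{j+1}-\Sigma_j$ is at most
$Cn_j\ell^{-2}$. Lemma~\ref{l:one}(i) gives
\[
\sum_{j<J}\E n_j=N\,\E(\tau_1\wedge J)\le Cm\ell^2 .
\]
The martingale part of $(\Sigma_J-\Sigma_0)/m$ therefore has variance $O(1/m)$,
and the accumulated Taylor errors tend to zero in mean. Replacing the sum over
steps by an integral, we obtain
\begin{equation}\label{e:ito}
\frac{\Sigma_J-\Sigma_0}{m}
=\int_0^tb_N(s)\bigl\langle\nu_s,(\PP_{t-s}f)'\bigr\rangle\,ds+o(1)
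\quad\text{in }L^1 .
\end{equation}

It remains to evaluate the two endpoints. We have
$\ell\,\Sigma_0/N\to cH_y(0,0)$ and
\[
\Sigma_J=m\langle\nu_t,f\rangle+O(n_J\ell^{-2})+D,\qquad
D=\sum_{i:\,\tau_i\le J}
H\Bigl(\frac{\tau_i}{\ell^2},\frac{Y^i_{\tau_i}}{\ell}\Bigr).
\]
Fix $r\ge1$. Since $|H(s,y)|\le C|y|$, Lemma~\ref{l:one}(ii) bounds the
contribution of agents with $\tau_i>r$ to $\ell D/N$ by $Cr^{-1/4}+o(1)$ in
$L^1$. For the others, use $|H(s,y)-yH_y(0,0)|\le C|y|(s+|y|)$. Their
contribution is
\[
-H_y(0,0)\,\frac1N\sum_{i=1}^N|Y^i_{\tau_i}|\,\ind\{\tau_i\le r\}+o(1)
\quad\text{in }L^1 .
\]
There are always at least $k\to\infty$ voters. By Lemma~\ref{l:accepted}(ii),
the first $r$ steps of any two agents converge in total variation to those of
independent $G$-walks stopped at ruin. The summands have bounded third moments.
Their average therefore converges in $L^2$ to $\E[|Y_\tau|;\tau\le r]$ for a
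$G$-walk. Letting $r\to\infty$ gives $\ell D/N\to-(U-c)H_y(0,0)$ in $L^1$. By
\eqref{e:scales},
\[
\frac{\Sigma_0-D}{m}\to H_y(0,0)=\langle\rho^0_t,f\rangle\quad\text{in }L^1 .
\]
Together with \eqref{e:ito}, this proves \eqref{e:approx}.

\paragraph{Comparison with the exact equation}
For $0<t\le T$, put
\[
\Delta(t)=\sup_f\ \limsup_{N\to\infty}\
\E\bigl|\langle\nu_t-\rho_t^{b_N},f\rangle\bigr|,
\]
where $f$ ranges over continuous functions on $(0,\infty)$ with $|f|\le1$. The
mass bounds give $\Delta(t)\le C/\sqrt t$.

The supremum is unchanged if $f$ is restricted to $C_c^\infty(0,\infty)$. To see
this, it suffices to show that the expected mass of each measure outside
$[\varepsilon,1/\varepsilon]$ vanishes as $N\to\infty$ and then
$\varepsilon\to0$. For $\nu_t$, this follows from \eqref{e:boundary} and from
Markov's inequality with $\E|Y_{\tau\wedge J}|\le C$. For $\rho_t^{b_N}$, use
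Lemma~\ref{l:linear}(i),(ii): this density is bounded by
$M^A(t/2)\phi_{t/2}(0)$, and its upper tail is bounded by that of $\rho_t^A$.

The function $\rho^{b_N}$ satisfies \eqref{e:mild} for every realization of
$b_N$. Test that equation against $f\in C_c^\infty(0,\infty)$ and compare with
\eqref{e:approx}. This gives
\[
\E\bigl|\langle\nu_t-\rho_t^{b_N},f\rangle\bigr|
\le A\int_0^t
\E\bigl|\bigl\langle\nu_s-\rho_s^{b_N},(\PP_{t-s}f)'\bigr\rangle\bigr|\,ds+o(1).
\]
For $|f|\le1$, the function $(\PP_{t-s}f)'$ is deterministic, continuous, and
bounded by $(t-s)^{-1/2}$. The integrand is thus at most $C/\sqrt{s(t-s)}$. By
Fatou's lemma for upper limits, any bound $\Delta(s)\le h(s)$ on $(0,T]$ with
measurable $h$ implies
\[
\Delta(t)\le A\int_0^t\frac{h(s)}{\sqrt{t-s}}\,ds .
\]
Starting from $h(s)=C/\sqrt s$ and iterating $r$ times, we get
\[
\Delta(t)\le
\frac{C\,A^r\pi^{(r+1)/2}\,t^{(r-1)/2}}{\Gamma\bigl((r+1)/2\bigr)} .
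\]
The right side tends to zero as $r\to\infty$. Hence $\Delta(t)=0$, which proves
Proposition~\ref{p:lln}.\qed

\end{document}
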